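# GLOBAL CONVERGENCE OF HEAVY BALL ITERATIVE HARD THRESHOLDING AT ITS EXACT LOCAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vu and Raich showed that Heavy Ball momentum accelerates iterative hard thresholding (IHT) for matrix completion inside an unspecified neighborhood of the solution. We remove the neighborhood for randomly sampled incoherent matrices. Suppose that an $m\times n$ matrix, $m\ge n$, with rank $r$, coherence $\mu_0$ and condition number $\kappa$ is observed at $C\kappa^2\mu_0rm\log m$ random entries. Then the unmodified algorithm converges from the zero-filled data matrix. With the step sizes of Vu and Raich, the error bound holds at every iteration, has exactly their local rate, and carries an absolute constant. For bounded $\kappa$, the sample size has the optimal order. The theorem also justifies their heuristic step sizes and covers another choice with a strictly faster rate.

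***Index Terms*—** Matrix completion, momentum, iterative hard thresholding, global convergence.

## 1. INTRODUCTION

In low-rank matrix completion, an $m\times n$ matrix $M$ of rank $r$ must be reconstructed from its entries on a set $\mathcal S$. Candès and Recht [2] proved that nuclear norm minimization succeeds when $M$ is incoherent and $\mathcal S$ is random. For square matrices, order $\mu_0rn\log n$ entries are necessary [3], and the convex program is now known to attain this order [4, 5]. Purpose-built multiscale non-convex methods come close to it [6] or attain it [7], the latter for every condition number.

IHT [8] is a simpler method, which alternates a gradient step with a truncated SVD. Its global theory treats the iteration without momentum, with step size equal to the inverse of the sampling ratio. Jain and Netrapalli [9] used fresh samples at each step. Ding and Chen [10] avoided resampling, with order $\kappa^6\mu_0^4r^6n\log n$ entries, and Wang and Wei [11] improved this bound.

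With momentum, the guarantees we know of either assume a restricted isometry property [16], which entrywise sampling lacks, or are local. Building on [12], Vu and Raich [1] introduced Heavy Ball IHT (HB-IHT) and computed its local rate. Later work gave explicit regions of convergence for plain IHT [13, 14] and local rates for Nesterov variants [15]. These results do not show that HB-IHT ever reaches the region where it accelerates. The question is a real one, because the same tuning of the Heavy Ball method can cycle even on a strongly convex function [18].

We prove that HB-IHT converges from the starting point prescribed in [1], and that the local rate governs the whole run. This is the sense in which we use the word *global*. No resampling, restart or regularization is needed. The main difficulty is that the momentum coefficient tends to one as the sample becomes sparse. The iterates then have high rank and carry an oscillation that is barely damped. We handle this by constructing the entire trajectory as a single fixed point, in norms whose constants do not depend on the step sizes.

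## 2. NOTATIONS

Let $m\ge n\ge2$. Let $M=U\Sigma V^T$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. Let $\nu$ be the largest squared row norm of $U$ and $V$, so that $r/n\le\nu\le1$. Put $\mu_0=n\nu/r$, which is at most the coherence defined in [2].

We write $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product, and $\mathcal P_r$ for the best rank-$r$ approximation. The matrix $X_{\mathcal S}$ agrees with $X$ on $\mathcal S$ and vanishes elsewhere. With $s=|\mathcal S|$, set
$$p=\frac{s}{mn},\qquad \epsilon=\sqrt{\frac{\nu\log m}{p}}.$$
Our $p$ is the observed fraction, whereas [1] uses this letter for the missing fraction.

Let $P_U=UU^T$ and $P_V=VV^T$. The projections onto the tangent space $T$ at $M$ and onto its complement are
$$\mathcal P_TX=P_UX+(I-P_U)XP_V,\qquad \mathcal P_\perp X=X-\mathcal P_TX.$$
The letters $C,c$ and the relations $\lesssim,\asymp$ refer to absolute constants.

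## 3. BACKGROUND

We study the following iteration from [1]. Plain IHT is the case $\beta=0$.

> **Algorithm 1** HB-IHT
>
> 1: $X^{(0)}=X^{(1)}=M_{\mathcal S}$
>
> 2: **for** $k=1,2,\dots$ **do**
>
> 3: $\quad X^{(k+1)}=\mathcal P_r\big(X^{(k)}-\alpha[X^{(k)}-M]_{\mathcal S}\big)+\beta\big(X^{(k)}-X^{(k-1)}\big)$

Let $\mu$ and $L$ be the smallest and largest eigenvalues of the compression of $\mathcal P_\perp$ to the matrices supported outside $\mathcal S$. Polyak's step sizes [17] for the interval $[\mu,L]$ are
$$\alpha=\frac{4}{(\sqrt L+\sqrt\mu)^2},\qquad \beta=\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^2.\tag{1}$$

**Theorem 1.** *(Restated from [1, Theorem 4].) If $\mu>0$, the iteration with step sizes (1), started sufficiently near $M$, converges linearly at rate $1-\frac{2\sqrt\mu}{\sqrt L+\sqrt\mu}$.*

Following [14, 15], we describe general step sizes through the operator
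$$\mathcal H:T\to T,\qquad \mathcal HX=\mathcal P_T(X_{\mathcal S}).$$
Its smallest eigenvalue is again $\mu$, because both numbers equal $1-\|\mathcal P_T\mathcal P_{\mathcal S^c}\|^2$, where $\mathcal P_{\mathcal S^c}X=X-X_{\mathcal S}$. We call its largest eigenvalue $L_T$. Define
$$\rho(\alpha,\beta)=\max\big\{|z|:\ z^2-(1+\beta-x)z+\beta=0,\ x\in\operatorname{spec}(\alpha\mathcal H)\big\}.$$

This is the exact local rate, that is, the spectral radius of the iteration linearized at $M$. Indeed, the derivative of $\mathcal P_r$ at $M$ is $\mathcal P_T$ [12]. The linearization is therefore block triangular, and the roots of its normal block have modulus $\sqrt\beta\le\rho(\alpha,\beta)$.

## 4. MAIN RESULTS

Call a pair $(\alpha,\beta)$ *admissible* if
$$\alpha\ge1,\qquad 0\le\beta<1,\qquad \alpha p\le\tfrac43\big(1-\sqrt\beta\big)^2.\tag{2}$$
All proofs are in the Appendix.

### 4.1. Global convergence of HB-IHT

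**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Fix $M$, and draw $\mathcal S$ uniformly among the sets of a given size*
$$s\ge C_0\,\kappa^2\mu_0\,r\,m\log m.$$
*With probability at least $1-m^{-10}$, both statements below hold.*

*(a) $(1-C\epsilon)p\le\mu\le L_T\le(1+C\epsilon)p$, where $C\epsilon\le0.1$.*

*(b) For every admissible pair, all projections in Algorithm 1 are unique, and $\rho=\rho(\alpha,\beta)$ satisfies $1-\rho\asymp\alpha p/(1-\sqrt\beta)$. If $\rho>0$, then for all $k\ge0$,*
$$\|X^{(k)}-M\|_F\le e^{C\log^2(2/\rho)}\,\big(1+(1-\rho)k\big)\,\rho^k\,\|M\|_F.\tag{3}$$

One event serves all admissible pairs, so the step sizes may depend on the sample, as those in (1) do. This gives the global form of Theorem 1.

**Corollary 3.** *On the event of Theorem 2, suppose that $p\le1/2$. Then $L=1$, and Algorithm 1 with step sizes (1) satisfies, for all $k\ge0$,*
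$$\|X^{(k)}-M\|_F\le C\,(1+k\sqrt\mu)\Big(1-\frac{2\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^k\|X^{(0)}-M\|_F.$$
*It reaches relative error $\delta\le1/2$ in $O(p^{-1/2}\log(1/\delta))$ iterations. If $p\le c$, plain IHT with any $\alpha\in[1,2]$ needs $\Omega(1/p)$ iterations to reach relative error $1/2$.*

The range $[1,2]$ contains both step sizes analyzed for plain IHT in [1]. The factor $1+k\sqrt\mu$ is absent from the display in [1], but it already occurs in the linearized iteration, which has a Jordan block under (1).

### 4.2. Choosing the step sizes

Since $\mu$ is unknown in practice, [1] proposed the heuristic values
$$\hat L=1,\qquad \hat\mu=\Big(\sqrt{p(1-p_T)}-\sqrt{p_T(1-p)}\Big)^2,\qquad p_T=\frac{r(m+n-r)}{mn},$$
and left their analysis open.

**Corollary 4.** *On the event of Theorem 2, suppose that $p\le1/2$. Both choices below are admissible, so Theorem 2(b) applies to them.*

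*(a) Using $(\hat\mu,\hat L)$ in (1) gives $\rho\ge1/7$ and $1-\rho\ge(1-C\sqrt\epsilon)\frac{2\sqrt\mu}{1+\sqrt\mu}$.*

*(b) Using $(\mu,L_T)$ in (1) gives $\rho=\frac{\sqrt{L_T}-\sqrt\mu}{\sqrt{L_T}+\sqrt\mu}\le C\epsilon$.*

Part (a) is an accelerated global guarantee for step sizes computed from $m,n,r,s$ alone. The rate in (b) is strictly smaller than that of Theorem 1, because $L_T<1=L$. Thus (1) is optimal for the interval $[\mu,L]$, but it is not optimal among all fixed step sizes for Algorithm 1, as [1] asserts. When $\mu<L_T$, the rate in (b) is also below the optimal local rate $1-2\sqrt{\mu/(\mu+3L_T)}$ of the Nesterov variants in [15].

**Table 1.** Rates that now hold from the starting point $M_{\mathcal S}$, for $p\le1/2$.

| Method | Step sizes | Rate $\rho$ | Order of $1/(1-\rho)$ |
|---|---|---|---|
| IHT | $\alpha=2/(1+\mu)$ | $\frac{1-\mu}{1+\mu}$ | $1/p$ |
| HB-IHT | (1) | $\frac{1-\sqrt\mu}{1+\sqrt\mu}$ | $1/\sqrt p$ |
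| HB-IHT | (1) with $\hat\mu,\hat L$ | Corollary 4(a) | $1/\sqrt p$ |
| HB-IHT | (1) with $\mu,L_T$ | $\frac{\sqrt{L_T}-\sqrt\mu}{\sqrt{L_T}+\sqrt\mu}$ | $1$ |

## 5. CONCLUSION AND FUTURE WORK

Under random sampling, HB-IHT attains its local rate from its own starting point. For well-conditioned matrices it does so with an order-optimal number of entries. The methods of [4, 5, 7] avoid the factor $\kappa^2$ in the sample size, and we do not know whether HB-IHT with step sizes (1) can avoid it too. We have not optimized the constants or treated noisy observations.

## APPENDIX

Scale $M$ so that $\sigma_r=1$, and put $\eta=\kappa\epsilon\le C_0^{-1/2}$. No constant below depends on $C_0$, so we may take $\eta$ as small as needed. Let
$$J=U\Sigma^{-1}V^T,\qquad \xi_{ij}=p^{-1}\mathbf 1_{(i,j)\in\mathcal S}-1,$$
so that $X_{\mathcal S}=p(X+\xi\circ X)$.

Section A contains the only probabilistic step. Sections B and C construct the trajectory, and Section D derives its rate.

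### A. Two norms in which sampling is a small perturbation

We treat row indices and column indices of $M$ as different types, so matrices come in four shapes. The *letters* are $P_U$, $P_V$, $M/\kappa$, $J$ and their transposes. *Words* are the formal expressions generated by three rules.

- A letter is an *anchored* word.
- The product of two words of compatible shapes is a word. It is anchored if at least one factor is.
- If $w$ is anchored and of shape $m\times n$ (or $n\times m$), then $\xi\circ w$ (or $\xi^T\circ w$) is a word. It is not anchored.

Let $\ell(w)$ be the number of letters in $w$, and $d(w)$ the number of masks $\xi,\xi^T$.

**Lemma 1.** *There is an absolute constant $K$ such that the following holds with probability at least $1-m^{-10}$. In each shape, the span of the words has a norm $|\cdot|$ and the span of the anchored words has a norm $|\cdot|_a$. Both are invariant under transposition, and:*

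1. *$\|X\|\le|X|\le|X|_a$ and $\|X\|_F\le\sqrt r\,|X|_a$. Every letter has $|\cdot|_a\le K$.*
2. *$|XY|\le|X||Y|$ and $|XY|_a\le\min(|X|_a|Y|,\,|X||Y|_a)$.*
3. *$|\xi\circ X|\le\epsilon|X|_a$.*
4. *For an arbitrary matrix $Y$, both $\|\mathcal P_T(\xi\circ(XY))\|_F$ and $\|\mathcal P_T(\xi\circ(YX))\|_F$ are at most $2K\epsilon|X|_a\|Y\|_F$.*

The moment method in Step 1 goes back to [3]. The cumulant expansion and the bound for repeated frame vectors are those used by Hariri [4, Lemmas A.1 and B.1], who credits Albar, Junge and Zhao for the operator construction. Nested masks, within a finite expansion, appear in [7]. Steps 2 and 3 pass to words of all lengths at once.

*Proof.* A *pattern* is a word in which at most two letters are replaced by holes. Holes count as letters, both for anchoring and in $\ell$. A pattern is a multilinear function of the matrices placed in its holes. Let $\|w\|_{HS}$ be the Euclidean norm of its coefficient tensor. This bounds the multilinear map in Frobenius norms, and it equals $\|w\|_F$ if there is no hole. Put $\ell_0=\lceil\log m\rceil$.

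**Step 1: short patterns.** Suppose first that entries are sampled independently with probability $p$. We claim that a pattern with $\ell\le\ell_0$ letters and $d$ masks satisfies
$$\mathbb E\|w\|_{HS}^2\le m^9(72\,d\nu/p)^d.\tag{4}$$

Draw $w$ as a path with $\ell$ edges, one per letter. For each mask, add a chord joining the ends of the subword on which it acts. The chords form a forest, and the two ends of an anchored word lie in different trees. Both facts follow together by induction on the three rules. In particular $d\le\ell$.

Deleting the holes cuts the path into at most three segments. Take two copies of the diagram and glue them at the ends of the segments. Each segment becomes a cycle, or a single vertex if it has no edge. The cycles have $e\ge2\ell-4$ edges in total. Then $\|w\|_{HS}^2$ is the sum, over all assignments of indices to vertices, of the product of the letter entries on the edges and the entries of $\xi$ on the $2d$ chords.

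Let $c_j$ be the $j$th cumulant of an entry of $\xi$. Then $c_1=0$ and $|c_j|\le j!\,3^jp^{1-j}$. The latter is Cauchy's estimate, since $|\log(1+p(e^z-1))|\le p$ for $|z|\le1/3$. The moment–cumulant formula gives
$$\mathbb E\|w\|_{HS}^2=\sum_\pi\operatorname{val}(\pi)\prod_{B\in\pi}c_{|B|}.$$
Here $\pi$ runs over the partitions of the chords without singletons. The number $\operatorname{val}(\pi)$ is the unrestricted sum of the products of letter entries, after the chords in each block have been identified, row end with row end and column end with column end.

Let $v$ be the number of vertices after these identifications. Before any gluing, the chord forest has $2(\ell+1)-2d$ components. Identifications cannot increase this number, and at most $|\pi|$ distinct chords remain. Hence $v\le2(\ell+1)-2d+|\pi|$, and
$$e-v\ge2d-|\pi|-6.\tag{5}$$

A letter entry has the form $f_i^TAf_j$, where $\|A\|\le1$ and $f_i$ is a row of $U$ or $V$ according to its type. The matrices $Q_i=f_if_i^T$ of either type satisfy $\sum_iQ_i=I$ and $\|Q_i\|\le\nu$. For contractions $A_0,\dots,A_e$ and a list $x_1,\dots,x_e$ containing $v'$ distinct vertices, we have
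$$\Big\|\sum_{i(\cdot)}A_0Q_{i(x_1)}A_1\cdots Q_{i(x_e)}A_e\Big\|\le\nu^{e-v'}.\tag{6}$$
To see this, note that a vertex occurring once contributes $\sum_iQ_i=I$. Give every other vertex its own auxiliary tensor factor. Reading from the right, replace its first, intermediate and last occurrences by
$$\sum_i\mathbf e_i\otimes Q_i,\qquad\sum_i\mathbf e_i\mathbf e_i^T\otimes Q_i,\qquad\sum_i\mathbf e_i^T\otimes Q_i.$$
The resulting operator product equals the sum in (6). The three operators have norms at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$, which proves (6).

Each cycle contributes a trace on $\mathbb R^r$. Expand the traces in a basis and join the cycles by matrix units, which are contractions. Then (6) applies, at a cost of $r\le m$ per cycle. A segment with no edge costs at most $m$ for its possibly free index. By (5) and $1/m\le\nu\le1$,
$$|\operatorname{val}(\pi)|\le m^3\nu^{e-v}\le m^9\nu^{2d-|\pi|}.$$
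This settles $d=0$. For $d\ge1$, use
$$\sum_{|\pi|=j}\prod_{B\in\pi}|B|!\le\frac{(2d)!}{j!}\binom{2d-1}{j-1}\le(2d)^{2d-j}\binom{2d-1}{j-1}.$$
Only $j\le d$ occurs, and $2d\nu/p\le6\epsilon^2\le1$. Summing over $j$ proves (4).

There are at most $C^{\ell_0}\le m^{C'}$ short patterns, and the right side of (4) is at most $m^{C'}\epsilon^{2d}$. Markov's inequality and a union bound give $\Lambda=m^{C_1}$, with $C_1$ absolute, such that
$$\|w\|_{HS}\le\Lambda\epsilon^{d(w)}\quad\text{whenever }\ell(w)\le\ell_0,\tag{7}$$
except with probability $m^{-13}$. The event $|\mathcal S|=s$ has probability at least $1/(mn+1)$, because $s$ is the mode of the binomial law. So in the uniform model, (7) fails with probability at most $m^{-10}$. Assume (7) from now on.

**Step 2: long patterns.** Let $w$ have at most one hole, filled with a matrix of Frobenius norm at most one. We claim that
$$\|w\|_F\le\Lambda^{F(\ell)}\epsilon^d,\qquad F(\ell)=\max(1,\,4\ell/\ell_0-1).$$
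For $\ell\le\ell_0$ this follows from (7). Otherwise, choose a minimal subexpression with more than $\ell-\ell_0$ letters. It is a product $w_1w_2$, whose factors have lengths $\ell_1,\ell_2\le\ell-\ell_0$. Replacing it by a hole leaves a pattern $w_0$ with at most $\ell_0$ letters, and
$$\|w\|_F\le\|w_0\|_{HS}\|w_1\|_F\|w_2\|_F.$$
The claim follows by induction, since $1+F(\ell_1)+F(\ell_2)\le F(\ell)$. To check this inequality, use $\ell_1+\ell_2\le\ell$ if both $\ell_i$ are at least $\ell_0/2$. Use $\ell_i\le\ell-\ell_0$ if exactly one is, and $F(\ell)\ge3$ if neither is.

With $K=e^{4C_1}$, we conclude that
$$\|w\|_F\le\Lambda K^{\ell(w)}\epsilon^{d(w)}.\tag{8}$$

**Step 3: removing $\Lambda$.** We use the standard power trick. For a word $w$, apply (8) to $(ww^T)^j$, take $2j$th roots, and let $j\to\infty$. This gives $\|w\|\le K^{\ell(w)}\epsilon^{d(w)}$. Define
$$|X|=\inf\Big\{\sum_w|a_w|K^{\ell(w)}\epsilon^{d(w)}:\ X=\sum_wa_ww\Big\}$$
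over finite sums of words. Define $|X|_a$ in the same way with anchored words only. Properties 1–3 follow from the three rules and from the fact that an anchored word has rank at most $r$.

For property 4, let $w$ be anchored, and let $\Pi$ be left multiplication by $P_U$ or right multiplication by $P_V$. The map $\mathcal CY=\Pi(\xi\circ(wY))$ has adjoint $\mathcal C^*Y=w^T(\xi\circ\Pi Y)$. Thus $(\mathcal C^*\mathcal C)^j$ is a pattern with one hole, $2j(\ell(w)+1)+1$ letters and $2j(d(w)+1)$ masks. Taking roots in (8) gives $\|\mathcal C\|\le K^{\ell(w)+1}\epsilon^{d(w)+1}$. Now sum over a representation of $X$ and use $\|\mathcal P_TA\|_F\le\|P_UA\|_F+\|AP_V\|_F$. The product $YX$ is handled in the same way. ∎

We work on this event from now on. Properties 1 and 2 give $|\mathcal P_TX|_a\lesssim|X|$. For $Y\in T$, write $Y=P_UY+((I-P_U)Y)P_V$. Property 4 then gives
$$\|p^{-1}\mathcal HY-Y\|_F=\|\mathcal P_T(\xi\circ Y)\|_F\le4K^2\epsilon\|Y\|_F.$$
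This is Theorem 2(a), a known type of estimate [2].

### B. Sequence norms adapted to momentum

Fix an admissible pair and put
$$h=\alpha p,\qquad\theta=1-\sqrt\beta,\qquad\gamma=h/\theta,\qquad\lambda=1-\gamma/40,$$
$$t_k=\min(k,1/\gamma),\qquad\tau_k=\min(k,1/\theta).$$
Let $h_1=p$ and $h_k=h$ for $k\ge2$. By (2), $h_k$ is nondecreasing, $\gamma\le\frac43\theta$, $\tau_k\le\frac43t_k$ and $\lambda\ge\frac{29}{30}$. Also $ht_k\tau_k\le1$.

Sequences are indexed by $k\ge1$ and vanish for $k\le0$. They are multiplied termwise, and $\mathbf 1=(1,1,\dots)$. Let $(\zeta x)_k=x_{k-1}$ be the delay, and set
$$\nabla=1-\zeta,\qquad q=1-\beta\zeta+\beta\zeta^2,\qquad\chi=q-(1-h)\zeta.$$
Power series in $\zeta$ act by convolution. For $F=\sum_jF_j\zeta^j$, the quantity $[F]_k=\sum_{j<k}|F_j|\lambda^{-j}$ is submultiplicative.

The reciprocal roots of $q$ are $\sqrt\beta e^{\pm i\phi}$, where $\cos\phi=\sqrt\beta/2$ and $\phi\in[\pi/3,\pi/2]$. Hence
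$$q^{-1}=\sum_jg_j\zeta^j=1+\beta\zeta q^{-1}\nabla,\qquad|g_j|\le2\beta^{j/2}.\tag{9}$$

Finally, define
$$u=h\chi^{-1}\mathbf 1,\qquad b=p\mathbf 1+(1-p)\zeta u,\qquad\iota=(1,-\beta,0,0,\dots).$$
Since $q\mathbf 1=\iota+\zeta\mathbf 1$, we have
$$\chi b=p\iota+h\zeta\mathbf 1,\qquad|(\chi b)_k|\le h_k.\tag{10}$$
The number $b_k$ will be the scale of the $k$th projected iterate.

**Lemma 2.** *We have $[1/q]_k+[\nabla/\chi]_k\lesssim\tau_k$ and $[1/\chi]_k\lesssim t_k\tau_k$. Moreover,*
$$b_k\asymp h_kt_k\tau_k,\qquad|\nabla b_k|\lesssim h_k\tau_k,\qquad|1-b_k|\lesssim\lambda^k.$$

*Proof.* The bound for $1/q$ follows from (9) and $1-\lambda\le\theta/30$. Let $\bar h=\min(h,\theta^2)$, and factor
$$\bar\chi=\chi-(h-\bar h)\zeta=(1-z_1\zeta)(1-z_2\zeta).$$
Then $\beta\le z_2\le\sqrt\beta\le z_1<1$ and $(1-z_1)(1-z_2)=\bar h$. Therefore
$$1-z_2\in[\theta,2\theta],\qquad1-z_1\in[\tfrac38\gamma,\gamma],\qquad\lambda-z_i\ge\tfrac{14}{15}(1-z_i).$$
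It follows that
$$\Big[\frac1{1-z_1\zeta}\Big]_k\lesssim t_k,\qquad\Big[\frac1{1-z_2\zeta}\Big]_k\lesssim\tau_k,\qquad\Big[\frac{\nabla}{1-z_1\zeta}\Big]_\infty\le3.$$
Since $h-\bar h\le\bar h/3$, we also have $[(h-\bar h)\zeta/\bar\chi]_\infty\le\frac13(\frac{15}{14})^2<\frac25$. A geometric series gives $1/\chi=(1+\Omega)/\bar\chi$ with $[\Omega]_\infty\le2/3$. This proves the bounds for $1/\chi$ and $\nabla/\chi$.

The sequence $\bar u_k=h\sum_{i+j<k}z_1^iz_2^j$ is positive and nondecreasing. Keeping only the terms with $i,j<k/2$ shows that $\bar u_k\gtrsim ht_k\tau_k$. Since $u=(1+\Omega)\bar u\ge\bar u/3$, we obtain $u_k\asymp ht_k\tau_k$. Also $|\nabla u_k|\le h[\nabla/\chi]_k\lesssim h\tau_k$. Since $\chi(1)=h$, we have $|1-u_k|\le h\lambda^k[1/\chi]_\infty\lesssim\lambda^k$.

The claims about $b$ follow, because $b_1=p\le h$ and $b_k=p+(1-p)u_{k-1}$. ∎

For sequences in the span of the anchored words, and of all words, respectively, define
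$$\|x\|_\chi=\sup_k\frac{|(\chi(bx))_k|_a}{h_k\lambda^k},\qquad\|N\|_q=\sup_k\frac{|(qN)_k|}{h_k\lambda^k}.$$
The sequences of finite norm form Banach spaces, since $\chi$, $q$ and multiplication by $b$ are invertible.

**Lemma 3.** *Uniformly over admissible pairs,*
$$|x_k|_a+t_k|\nabla x_k|_a\lesssim\lambda^k\|x\|_\chi,\qquad|N_k|\lesssim h_k\tau_k\lambda^k\|N\|_q,\tag{11}$$
$$\|xy\|_\chi\lesssim\|x\|_\chi\|y\|_\chi,\qquad\|xN\|_q,\ \|Nx\|_q\lesssim\|x\|_\chi\|N\|_q.\tag{12}$$

*Proof.* Convolution with $1/q$ gives the bound on $N_k$. Convolution with $1/\chi$ and $\nabla/\chi$ gives
$$|b_kx_k|_a\lesssim h_kt_k\tau_k\lambda^k\|x\|_\chi,\qquad|\nabla(bx)_k|_a\lesssim h_k\tau_k\lambda^k\|x\|_\chi.$$
Together with $b_k\nabla x_k=\nabla(bx)_k-(\nabla b_k)x_{k-1}$ and Lemma 2, this proves (11).

Write $\mathcal Lx=\chi(bx)$. Direct expansion gives
$$\begin{aligned}\mathcal L(xy)_k={}&x_{k-1}(\mathcal Ly)_k+(\mathcal Lx)_ky_{k-1}-(\chi b)_kx_{k-1}y_{k-1}\\&+b_k\nabla x_k\nabla y_k+\beta b_{k-2}\nabla x_{k-1}\nabla y_{k-1}\end{aligned}$$
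and
$$q(xN)_k=x_{k-1}(qN)_k+(\nabla x_k)N_k-\beta(\nabla x_{k-1})N_{k-2}.\tag{13}$$
Bound each term by (10) and (11), using $b_k/t_k^2\lesssim h_k$ and $\tau_k/t_k\lesssim1$. This gives (12). The product $Nx$ follows by transposition. ∎

Identity (13) is what makes momentum near one tractable. The weakly damped filter $1/q$ can amplify $N$ by a factor $\tau_k$. However, $N$ appears only as $qN$ or against an increment of relative size $1/t_k$.

### C. Construction of the trajectory

Define
$$\Gamma(\Delta)=-(I-P_U)\sum_{j\ge1}(-\Delta J^T)^j=(I-P_U)\Delta V(\Sigma+U^T\Delta V)^{-1}U^T,$$
$$\Phi(\Delta)=\Gamma(\Delta)\,\Delta\,(I-P_V),\qquad\Psi(\Delta,N)=-J\Delta^TN-(I-P_U)N\Delta^TJ.$$
The map $\Phi$ takes values in $T^\perp$, and $\Psi$ takes values in $T$.

**Lemma 4.** *There are sequences with $\|\Delta\|_\chi+\|N\|_q\lesssim\eta$ such that, with $Z_k=b_k(M+\Delta_k)$,*
$$X^{(k)}-\alpha[X^{(k)}-M]_{\mathcal S}=Z_k+N_k\qquad(k\ge1).\tag{14}$$
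*The matrix $Z_k$ is the unique rank-$r$ projection of the left side. Moreover, $Z_k^TN_k=0$, $N_kZ_k^T=0$ and $\mathcal P_\perp\Delta=\Phi(\Delta)$.*

*Proof.* For any sequence $Z$, define $X$ by $X_0=X_1=M_{\mathcal S}$ and $X_{k+1}=Z_k+\beta(X_k-X_{k-1})$. As a sequence indexed by $k\ge1$, it satisfies
$$qX=\zeta Z+\iota M_{\mathcal S}.\tag{15}$$
Apply the invertible operator $q$ to (14), and use (10), (15) and $A_{\mathcal S}=p(A+\xi\circ A)$. For this $X$ and $Z=b(M+\Delta)$, equation (14) is equivalent to
$$\chi(b\Delta)+qN=G(\Delta):=\xi\circ\Big[\big(p\iota+h\zeta(\mathbf 1-b)\big)M-h\zeta(b\Delta)\Big].\tag{16}$$
The map $G$ is affine. Lemmas 1–3 give
$$|G(0)_k|\lesssim\eta h_k\lambda^k,\qquad|G(\Delta)_k-G(0)_k|\lesssim\epsilon h_k\lambda^k\|\Delta\|_\chi.$$

Consider the map $(\Delta,N)\mapsto(\Delta',N')$ given by
$$\begin{aligned}\Delta'&=\Phi(\Delta)+b^{-1}\chi^{-1}\big[\mathcal P_TG(\Delta)-q\Psi(\Delta,N)\big],\\N'&=\Psi(\Delta,N)+q^{-1}\big[\mathcal P_\perp G(\Delta)-\chi(b\Phi(\Delta))\big].\end{aligned}$$
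Work on the ball $\|\Delta\|_\chi+\|N\|_q\le R$, with $R$ small. By (12), the series for $\Phi$ converges there, and $\Phi$ and $\Psi$ are $CR$-Lipschitz into the norms $\|\cdot\|_\chi$ and $\|\cdot\|_q$ respectively. The first bracket lies in $T$, where $|\cdot|_a\lesssim|\cdot|$.

The whole map therefore has Lipschitz constant at most $C(R+\epsilon)$, and it sends the origin to a point of norm at most $C\eta$. For $R=2C\eta$ and small $\eta$, it is a contraction of the ball. Its fixed point satisfies (16) and
$$\mathcal P_\perp\Delta=\Phi(\Delta),\qquad\mathcal P_TN=\Psi(\Delta,N).\tag{17}$$

It remains to identify the projection. Fix $k$ and let $B=M+\Delta_k$, where $\|\Delta_k\|\le1/4$ by (11). The block $U^TBV$ is invertible, and the first equation in (17) says that its Schur complement vanishes. So $B=BV(U^TBV)^{-1}U^TB$ has rank $r$.

Multiplying the second equation on the left by $\Sigma U^T$ gives $V^TB^TN_k=0$, and hence $B^TN_k=0$. Multiplying it by $I-P_U$ on the left and by $V\Sigma$ on the right gives $N_kB^TU=UQ$ for some matrix $Q$. Then $B^TUQ=B^TN_kB^TU=0$. Since $B^TU$ has full column rank, $Q=0$, and hence $N_kB^T=0$.

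Finally, (11) and Lemma 2 give $\|N_k\|\le C\eta b_k<\frac34b_k\le\sigma_r(Z_k)$. Thus $Z_k$ is the unique rank-$r$ projection of $Z_k+N_k$. By induction on $k$, the sequence $X$ is the output of Algorithm 1. ∎

Since $\sqrt r\le\|M\|_F$, Lemmas 1–4 give
$$\|Z_k\|_F\lesssim ht_k\tau_k\|M\|_F,\qquad\|\nabla Z_k\|_F\lesssim h\tau_k\|M\|_F.\tag{18}$$
Also $\|M_{\mathcal S}\|_F^2=\langle M,\mathcal HM\rangle\le1.1p\|M\|_F^2$. By (9) and (15), we have $X=\zeta Z+\beta\zeta^2q^{-1}\nabla Z+(q^{-1}\iota)M_{\mathcal S}$. Therefore
$$\|X^{(k)}\|_F\lesssim(ht_k\tau_k+\sqrt p)\,\|M\|_F\lesssim\|M\|_F.\tag{19}$$

### D. Proof of Theorem 2(b)

Uniqueness of the projections is part of Lemma 4. To obtain the rate, we view the error as a summable perturbation of the linearized iteration.

**Step 1: the linear system.** Let $x\in\operatorname{spec}(\alpha\mathcal H)$. Then $x\in[0.9h,1.1h]$, and in particular $x\le1.5\,\theta^2$. Put
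$$A_x=\begin{pmatrix}1-x&\beta\theta\\-x/\theta&\beta\end{pmatrix},\qquad\text{so that }\|A_x-I\|\lesssim\theta.$$
The eigenvalues $z_\pm$ of $A_x$ are the roots in the definition of $\rho$. There are three possibilities.

- If they are not real, then $x>\theta^2$. So $\gamma\asymp\theta=1-|z_\pm|$.
- If $z_+\ge z_-\ge0$, then $1-z_-\in[\theta,2\theta]$. So $1-z_+=x/(1-z_-)\asymp\gamma$.
- If both are nonpositive, then $x\ge1$. So $\gamma\asymp1$ and $|z_\pm|\le x-1\le1/2$.

This proves $1-\rho\asymp\gamma$. It also shows that
$$\text{either }\gamma\ge\theta/4,\quad\text{or }\ z_+-\theta/2\ge\sqrt\beta\ge z_-\ge0\ \text{ for every }x.\tag{20}$$

Let $\omega_j=(1+\gamma j)\rho^j$. We claim that
$$\|A_x^j\|+\Big\|\sum_{i=0}^jg_{j-i}A_x^i\Big\|\lesssim\omega_j/\rho.\tag{21}$$
In a Schur form of $A_x$, the off-diagonal entry is $O(\theta)$. Hence
$$\|A_x^j\|\le\rho^j+C\theta\,\Big|\sum_{i<j}z_+^iz_-^{j-1-i}\Big|.$$
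The sum is always at most $j\rho^{j-1}$ in modulus, and in the second case of (20) it is at most $2\rho^j/\theta$. This bounds the first term of (21).

The sum in the second term is the $j$th coefficient of $(I-\zeta\operatorname{adj}A_x)/(q\chi_x)$, where $\chi_x=q-(1-x)\zeta$. If $x\le1/2$, the identity $(1-x)\zeta/(q\chi_x)=1/\chi_x-1/q$ shows that it equals
$$(1-x)^{-1}\big(A_x^{j+1}-g_{j+1}I+g_j\operatorname{adj}A_x\big).$$
This is $O(\omega_j)$, because $\sqrt\beta\le\rho$.

If $x>1/2$, then $\gamma\asymp1$. Label the roots so that $\operatorname{Im}z_+\ge0\ge\operatorname{Im}z_-$, and pair $z_\pm$ with $\sqrt\beta e^{\mp i\phi}$. Nonzero members of a pair $(z,z')$ make an angle of at least $\pi/3$, so $|z-z'|\ge\frac{\sqrt3}2\max(|z|,|z'|)$. The $j$th coefficient of $1/((1-z\zeta)(1-z'\zeta))$ is then at most $3\rho^j$ in modulus. That of $1/(q\chi_x)$ is at most $9(j+1)\rho^j$, and (21) follows.

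**Step 2: the nonlinear terms.** Let $k_0=\lceil80\gamma^{-1}\log(2/\rho)\rceil$. Then $k_0\ge\max(3,1/\gamma)$ and $\lambda^{k_0}\le\rho^2$. Write
$$D_k=Z_k-M,\qquad y_k=\mathcal P_TD_k,\qquad D_k^\perp=\mathcal P_\perp D_k,\qquad v_k=(y_k,\nabla y_k/\theta),$$
and give $T\times T$ its Frobenius norm.

With $\Gamma_k=\Gamma(\Delta_k)$, Lemma 4 gives $D_k^\perp=\Gamma_ky_k(I-P_V)$. By (12), $\|\Gamma\|_\chi\lesssim\eta$. Hence (11) yields, for $k\ge k_0$,
$$\|D_k^\perp\|_F+\theta^{-1}\|\nabla D_k^\perp\|_F\lesssim\eta\lambda^k\|v_k\|_F.\tag{22}$$

For $k\ge3$, equation (16) reads $(\chi D)_k+(qN)_k=-h\,\xi\circ D_{k-1}$. The relations $Z_k^TN_k=0$ and $N_kZ_k^T=0$ imply $\mathcal P_TN=\Psi(D,N)$. Projecting onto $T$, we obtain
$$y_k-(1+\beta-\alpha\mathcal H)y_{k-1}+\beta y_{k-2}=R_k,$$
where
$$R_k=-\big(q\Psi(D,N)\big)_k-h\,\mathcal P_T\big(\xi\circ D_{k-1}^\perp\big).$$
Expand the first term of $R_k$ by (13) and its transpose. Bound it using (22) and the spectral estimates $\|(qN)_k\|\lesssim\eta h\lambda^k$ and $\|N_k\|\lesssim\eta h\lambda^k/\theta$. Bound the second term by property 4 of Lemma 1, with $X=\Gamma_{k-1}$. For $k>k_0$, this gives
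$$\|R_k\|_F\lesssim\eta h\lambda^k\big(\|v_k\|_F+\|v_{k-1}\|_F\big).$$

Let $\mathcal A$ be the orthogonal direct sum of the blocks $A_x$ over an eigenbasis of $\mathcal H$, and let $f_k=(R_k,R_k/\theta)$. Then, for $k>k_0$,
$$v_k=\mathcal Av_{k-1}+f_k,\qquad\|f_k\|_F\lesssim\eta\gamma\lambda^k\big(\|v_k\|_F+\|v_{k-1}\|_F\big).\tag{23}$$

**Step 3: summing the perturbation.** Put
$$a_l=\max_{0\le j\le l}\frac{\|v_{k_0+j}\|_F}{\omega_j},\qquad S_l=\|v_{k_0}\|_F+\sum_{i=1}^l\rho^{-i}\|f_{k_0+i}\|_F.$$
Variation of constants, (21) and $\omega_{j-i}\le\omega_j\rho^{-i}$ give $a_l\lesssim S_l/\rho$. In the other direction, (23) and $\lambda^{k_0}\le\rho^2$ give
$$S_l\le\|v_{k_0}\|_F+C\eta\rho\,a_l\,\gamma\sum_{i\ge1}\lambda^i(1+\gamma i)\le\|v_{k_0}\|_F+C'\eta S_l.$$
By (18) and $h\tau_k\lesssim\theta$, we have $\|v_{k_0}\|_F\lesssim\|M\|_F$. For small $\eta$, it follows that $S_l\lesssim\|M\|_F$ for all $l$. Variation of constants with both parts of (21) now yields
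$$\|v_{k_0+j}\|_F+\Big\|\sum_{i=0}^jg_{j-i}v_{k_0+i}\Big\|_F\lesssim\rho^{-1}\omega_j\|M\|_F.\tag{24}$$

**Step 4: return to $X^{(k)}$.** The errors $E_k=X^{(k)}-M$ satisfy $E_{k+1}-\beta E_k+\beta E_{k-1}=D_k$. With $g_{-1}=0$, this gives
$$E_{k_0+1+j}=\sum_{i=0}^jg_{j-i}\big(y_{k_0+i}+D^\perp_{k_0+i}\big)+\beta g_j(E_{k_0}-E_{k_0-1})-\beta g_{j-1}E_{k_0}.$$
The last two terms are $O(\rho^j\|M\|_F)$ by (19). The sum involving $y$ is bounded by (24).

For the sum involving $D^\perp$, apply the identity in (9) to the sequence $(D^\perp_{k_0+i})_{i\ge0}$. By (22) and (24), the norm of this sum is at most
$$C\rho^{-1}\omega_j\|M\|_F\Big(1+\theta\sum_{i=1}^j(\sqrt\beta/\rho)^{j-i}\lambda^i\Big).$$
The bracket is bounded. In the first case of (20), $\theta\sum_i\lambda^i\le160$. In the second case, $\sqrt\beta/\rho\le1-\theta/2$.

Thus $\|E_{k_0+1+j}\|_F\lesssim\rho^{-1}\omega_j\|M\|_F$. Using (19) for $k\le k_0$, we obtain, for every $k$,
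$$\|E_k\|_F\lesssim\rho^{-k_0-2}\,\omega_k\,\|M\|_F.$$
Finally, $\log(1/\rho)\lesssim(1-\rho)\log(2/\rho)$ and $1-\rho\asymp\gamma$. Hence $\rho^{-k_0-2}\le e^{C\log^2(2/\rho)}$, which proves (3). ∎

### E. Proofs of Corollaries 3 and 4

Consider the step sizes (1) for an interval $[\mu',L']$ with $\frac34p\le\mu'\le L'\le1$. They satisfy $\alpha\ge1$ and $\alpha\mu'=\theta^2$, so they are admissible. Every eigenvalue of $\mathcal H$ in $[\mu',L']$ gives roots of modulus $\sqrt\beta$. We also have $p_T\le2\nu\le3\epsilon^2p$.

*Corollary 3.* Since $p\le1/2$, we have $mn-s>\dim T$. So some nonzero matrix supported outside $\mathcal S$ is orthogonal to $T$, and $L=1$. By Theorem 2(a), $0.9p\le\mu\le0.55$. The pair (1) is therefore admissible, with
$$\rho=\frac{1-\sqrt\mu}{1+\sqrt\mu}\ge\frac17.$$
Moreover, $\|X^{(0)}-M\|_F^2=\|M\|_F^2-\|M_{\mathcal S}\|_F^2\ge0.45\|M\|_F^2$. Now (3) gives the error bound and the iteration count.

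For $\beta=0$ and $\alpha\in[1,2]$, the pair is admissible, and (19) gives $\|X^{(k)}\|_F\lesssim(pk+\sqrt p)\|M\|_F$. The relative error therefore exceeds $1/2$ whenever $p\le c$ and $k\le c/p$.

*Corollary 4.* Part (b) follows from the first paragraph and Theorem 2(a). For part (a), the bound on $p_T$ gives $\hat\mu=(1+O(\epsilon))p=(1+O(\epsilon))\mu$. So the pair is admissible and $\rho\ge\sqrt\beta\ge1/7$.

Eigenvalues of $\mathcal H$ that are at least $\hat\mu$ give roots of modulus $1-\theta$. A smaller eigenvalue gives $0<\theta^2-x\le C\epsilon\theta^2$, and its roots $z\in(0,1)$ satisfy
$$(z-\sqrt\beta)^2=(\theta^2-x)z\le C\epsilon\theta^2.$$
Hence $1-\rho\ge(1-C\sqrt\epsilon)\theta$. Since $\theta=2\sqrt{\hat\mu}/(1+\sqrt{\hat\mu})$ and $\hat\mu=(1+O(\epsilon))\mu$, part (a) follows. ∎
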